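# What maximum entropy preprocessing can output: Sharp limits on fairness and novelty

Claude

*Autonomous unpublished manuscript*

## Abstract

Celis, Keswani and Vishnoi debias a dataset by reweighting it, mixing in the uniform distribution with weight $C$, and projecting the mixture onto prescribed marginals. We determine exactly which joint distributions of labels and protected attributes this procedure can return as the remaining attributes vary. The answer is one explicit inequality, and naive Bayes data attain every possible outcome.

The method's two recommended marginal vectors turn out to behave very differently. For the first, the worst-case statistical rate at base rate $\rho\le 1/2$ is $1-(2+o(1))\sqrt{C(1-\rho)/(e\rho)}$ when $C\ll\rho$, and $e^{-\Theta(C/\rho)}$ when $\rho\ll C\le1/2$. For the second, it is zero for every $C\in(0,1)$ whenever the groups differ in size. We also bound the ability to generate new records. With the first vector and $C\le1/2$, a set of unseen records filling an $\varepsilon$-fraction of the domain has probability $O(C\sqrt{\varepsilon}/\log^{1/4}(1/\varepsilon))$, and this is tight.

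## 1 Introduction

One way to keep the bias of a dataset out of later applications is to replace the dataset by samples from a fairer distribution. Reweighting the records [10] gives exact statistical parity but never produces a new record. Optimizing over all distributions [2] can produce new records, but takes time exponential in the dimension. The maximum entropy method of [3] aims for the benefits of both. It builds a fair prior from the reweighted data and uniform noise, and returns the distribution closest to this prior that has the desired marginals.

That last step restores the marginals, but it can also undo the fairness of the prior and move mass back onto the data. The fairness bound of [3] depends on how far the step happens to move, and its authors suggest that stronger guarantees may exist. We therefore ask:

*Which distributions can the maximum entropy step return, and how fair and how new must its samples be?*

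**Our contributions.** We split the output into a part that copies records and a part that draws independent bits. Our main result (Theorem 4.1) gives a necessary and sufficient condition on how these two parts distribute the labels and protected attributes. It covers all six combinations of prior and marginal vector studied in [3], and the condition does not involve the dimension.

For the reweighted marginal vector $\theta^w$, this determines the worst-case statistical rate (Theorem 4.2). The rate is close to 1 when $C$ is small compared with the base rate, and it is exponentially small for rare labels. At the value $C=1/2$ used in [3], perfectly fair data with balanced labels can yield a rate arbitrarily close to $2/5$. The balanced vector $\theta^b$ performs like $\theta^w$ in the experiments of [3], yet it admits no guarantee at all (Theorem 4.3).

We then study new records under $\theta^w$. The method hits a small set of unseen records at most quadratically faster than uniform guessing. We find the exact order of this advantage (Theorem 4.4) and the exact exponent for categorical attributes (Theorem 4.5). On generic latent class data in dimension $d$ the output is nearly fair, but a sample is a verbatim training record with probability $1-O(\log^2 d/d)$ (Theorem 4.6).

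**Table 1: Comparison with the earlier analysis of the method.**

| Property | [3] | This paper |
|---|---|---|
| Possible label–group distributions | not determined | exact characterization |
| Statistical rate with $\theta^w$ | bound depending on the output | sharp bound in terms of $C$ and $\rho$ |
| Statistical rate with $\theta^b$ | bound depending on the output | worst case is $0$ |
| Probability of unseen records | positive | sharp upper bound for $\theta^w$ |

**Related work.** The closest result is [3, Theorem 4.5], which we compare with ours in Section 4.2. Soen, Husain and Nock [14] point out its dependence on the data and obtain data-independent guarantees for a different, boosting-based algorithm. Loukas and Chung [11] put parity among the constraints of the projection. We analyze the method of [3] unchanged. Data copying by generative models is formalized in [1], and the price of novelty for general samplers is studied in [4].

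Several of our tools are classical. Lemma 3.1 is a form of Csiszár's Pythagorean identity [6]. His inequality alone gives a loss of $O(\sqrt{C/\rho})$ in statistical rate for small $C$; the exact range, the constants and the matching instances are our contribution. The chain rule argument for Theorem 4.5 follows Marton [12] and Dembo [7]. The use of the Berry–Esseen theorem for Theorem 4.4 follows [13, Lemma 47].

## 2 Preliminaries

### 2.1 Dataset & domain

The domain is $\Omega=\{0,1\}^n\times\mathcal T$, where $\mathcal T=\{0,1\}^k$ and $d=n+k$. A point $\alpha=(x,t)$ consists of *features* $x$ and a *cell* $t$, which lists the labels and protected attributes. We write $\xi_i=2x_i-1$. The *table* of a distribution $p$ is its marginal $\bar p=(p_t)$ on $\mathcal T$. Uniform distributions are denoted by $u$.

A *dataset* is a distribution $v$ on $\Omega$, with support $\mathcal S$. We assume that every cell occurs and, except in Theorem 4.6, that no attribute is constant. We allow real frequencies; Remark 2.2 covers integer counts. Logarithms are natural, and $W$ is the Lambert function, defined by $W(x)e^{W(x)}=x$.

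### 2.2 Fairness metrics

In statements about fairness, $k=2$ and $t=(y,z)$ consists of a label and a protected attribute. The *base rate* is $\rho=v(Y=1)$. The *statistical rate* of $p$ is
$$\mathrm{SR}(p)=\min_{z,z'}\frac{p(Y=1\mid Z=z)}{p(Y=1\mid Z=z')}.$$

### 2.3 Maximum entropy preprocessing

The method first reweights the data to $w(x,t)=w_t\,v(x\mid t)$, where $\bar w$ is a positive table. Algorithm 1 of [3], with the parameter $\tau=1$ used in its experiments, produces the *fair table*
$$w_{1z}=\rho/2,\qquad w_{0z}=(1-\rho)/2 .$$
For $C\in(0,1)$, set
$$q=Cu+(1-C)w,\qquad \kappa=\frac{C}{1-C}.$$
The output $p^\star$ minimizes $\mathrm{KL}(p\|q)$ among distributions with mean $\theta$. We consider all marginal vectors of the form
$$\theta=\Big(\sum_t a_t\,\mathbb E_v[X\mid t],\ \bar\theta\Big),$$
where $a$ is a positive table and $\bar\theta\in(0,1)^k$. The two recommended in [3, Remark 4.6] are:

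- $\theta^w$, the mean of $w$. Here $a=\bar w$ and $\bar\theta$ is the mean of $\bar w$.
- $\theta^b$, the mean of $v$ with the $Z$-coordinate reset to $1/2$. Here $a=\bar v$ and $\bar\theta=(\rho,1/2)$.

A *tilt* of $q$ is a distribution proportional to $q(\alpha)e^{\langle\lambda,\alpha\rangle}$. We use the following standard facts [6, 15].

**Fact 2.1.**

1. If $\theta\in(0,1)^d$, then $p^\star$ is the unique tilt of $q$ with mean $\theta$. Its parameter $\lambda$ is unique and continuous in $(q,\theta)$.
2. For any $\theta\in[0,1]^d$ and any $p$ with mean $\theta$, we have $\mathrm{KL}(p\|q)\ge \mathrm{KL}(p\|p^\star)+\mathrm{KL}(p^\star\|q)$.
3. For any $p$ and any function $f$, we have $\mathbb E_pf\le \mathrm{KL}(p\|q)+\log\mathbb E_qe^f$.

**Remark 2.2.** By part 1, the output on any dataset is approximated arbitrarily well by the outputs on datasets with integer counts and the same support. It is also the almost sure limit of the outputs on growing i.i.d. samples.

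## 3 Our framework

### 3.1 Copies and noise

Tilting acts separately on the two parts of the prior. Hence
$$p^\star=(1-\pi)\,r+\pi\,\nu,$$
where $r$ and $\nu$ are the tilts of $w$ and $u$ by $\lambda$. With $\Lambda=\mathbb E_qe^{\langle\lambda,\alpha\rangle}$,
$$(1-\pi)\,r=(1-C)\,w\,e^{\langle\lambda,\cdot\rangle}/\Lambda,\qquad \pi\,\nu=C\,u\,e^{\langle\lambda,\cdot\rangle}/\Lambda .\tag{1}$$
A draw from $r$ is a copy of a record, and $\nu$ is a product distribution. Define
$$F(\pi,r,\nu)=\pi\log\frac{\kappa(1-\pi)}{\pi}-\pi\,\mathrm{KL}(\nu\|u)-\mathrm{KL}(w\|r)-(1-\pi)\,\mathrm{KL}(r\|w).$$
The first term acts as a budget. It pays for the information in the noise and for the distortion of the data.

**Lemma 3.1 (Budget identity).** *Let $w$ be any distribution on $\Omega$ with no constant attribute, and let $\theta$ be its mean. Then $F(\pi,r,\nu)=0$. In particular,*
$$\frac{\pi}{1-\pi}\le\kappa\,e^{-\mathrm{KL}(\nu\|u)}.\tag{2}$$

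### 3.2 Profiles

**Definition 3.2 (Profile).** The *profile* of the output is the pair $(R,M)=((1-\pi)\bar r,\ \pi\bar\nu)$. A *candidate profile* is a pair of positive vectors $R,M$ on $\mathcal T$ such that $M$ is a multiple of a product distribution and $R+M$ is a distribution with mean $\bar\theta$. For a candidate profile, set
$$g_t=\log\frac{\kappa\,R_t\,u_t}{M_t\,w_t},\qquad G(R,M)=\sum_t(a_t-R_t)\,g_t .$$

The profile of the output is always a candidate, and $R+M$ is the table of $p^\star$. We write candidates in the form $((1-\pi)\bar r,\pi\bar\nu)$ too.

**Lemma 3.3 (The reweighted vector).** *If $\theta=\theta^w$, then every candidate profile satisfies $G(R,M)=F(\pi,\bar r,\bar\nu)$, where $F$ is evaluated with the tables $\bar w$ and $\bar u$.*

Both lemmas are proved in Section 7.1.

## 4 Theoretical results

### 4.1 The range of the method

**Theorem 4.1 (Exact range).** *Fix $C$, $\bar\theta$ and the tables $\bar v,\bar w,a$. A candidate profile is the profile of the output for some $n$ and some dataset with table $\bar v$ if and only if*
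$$G(R,M)>0\quad\text{or}\quad g\equiv0 .$$
*If $G>0$, then for every $n\ge4\|g\|_\infty^2/G$ it is attained by a dataset whose features are i.i.d. given the cell. For the same $n$, it is also attained by a dataset with at most $2^{k+1}(n+1)$ distinct records.*

The construction is in closed form and appears in Section 7.2. For $k=2$, the theorem turns any worst-case question about the output table, over all dimensions and datasets, into a problem in four real variables.

### 4.2 Fairness guarantees

Let $\tau^*(C,\rho)$ be the infimum of $\mathrm{SR}(p^\star)$ over all $n$ and all datasets with base rate $\rho$, using the fair table and $\theta^w$. In this case $G$ depends on $\bar v$ only through $\rho$. The infimum is therefore unchanged if the raw data must already have equal group sizes and exact parity.

**Theorem 4.2 (Worst-case statistical rate).** *The function $\tau^*$ is non-increasing in $C$. For all $C,\rho\in(0,1)$,*
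$$1-2\sqrt{\frac{\kappa(1-\rho)}{e\rho}}-\frac{2.4\,\kappa}{\rho}\ \le\ \tau^*(C,\rho)\ \le\ 1-2\sqrt{\frac{\kappa(1-\rho)}{e\rho}}+O\Big(\frac\kappa\rho\Big).\tag{3}$$
*For all $C,\rho\le1/2$,*
$$\log\frac1{\tau^*(C,\rho)}=\frac2\rho\,W\Big(\frac{\kappa}{2e}\Big)+O\Big(\log\Big(2+\frac\kappa\rho\Big)\Big).\tag{4}$$
*The implied constants are absolute.*

The proof is in Section 7.3. By (3), choosing $\kappa\le\rho/60$ enforces the 80% rule on every dataset. Although uniform noise is itself perfectly fair, adding more of it never improves the worst case.

For comparison, the bound of [3, Theorem 4.5] in this setting is $(C-4\delta)/(C+4\delta)$, where $\delta=\max_z|p^\star_{1z}-q_{1z}|$. Since $p^\star(Y=1)=\rho$ and $q(Y=1)=\rho+C(1/2-\rho)$, we always have $4\delta\ge C|1-2\rho|$. For $\rho\le1/2$, that bound therefore never exceeds $\rho/(1-\rho)$, whatever the dataset and the value of $C$.

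**Theorem 4.3 (No guarantee for the balanced vector).** *Let $\theta=\theta^b$. Fix $C$, $\bar w$ and a raw table $\bar v$ with $\sigma:=v(Z=1)\ne1/2$. Every positive table $\bar p$ with mean $(\rho,1/2)$ is the table of $p^\star$ for some dataset with table $\bar v$. In particular, the infimum of $\mathrm{SR}(p^\star)$ is $0$. It suffices to use $O((\sigma-1/2)^{-2})$ features, with a constant depending only on $C,\bar w,\bar p$.*

This holds even when the raw data satisfy exact statistical parity. The proof is in Section 7.4.

### 4.3 The probability of new records

In this subsection $w$ is arbitrary, as in Lemma 3.1, and $\theta$ is its mean.

**Theorem 4.4 (Square-root law).** *If $A\subseteq\Omega\setminus\mathcal S$ and $u(A)\le\varepsilon$, then $p^\star(A)\le\kappa\sqrt\varepsilon$. For $C,\varepsilon\le1/2$, the supremum of $p^\star(A)$ over all dimensions, datasets and such sets $A$ is, up to absolute constant factors,*
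$$\frac{C\sqrt\varepsilon}{\log^{1/4}(1/\varepsilon)}.$$

For example, suppose that only $2^{(1-c)d}$ points are plausible records. Then at least $2^{cd/2}/\kappa$ draws are needed on average to see a new one.

Now let $\Omega=[\ell]^d$, constrain all one-way marginals to equal those of $w$, and assume that every value of every attribute occurs. Define
$$\gamma_\ell=\inf\frac{\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|u)}{\mathrm{KL}(\mu\|u)},$$
where the infimum is over distributions $\mu\neq u$ and $\nu>0$ on $[\ell]$.

**Theorem 4.5 (Categorical attributes).** *Every $A\subseteq[\ell]^d\setminus\mathcal S$ satisfies $p^\star(A)\le\kappa\,u(A)^{\gamma_\ell}$. No larger exponent is valid for all $d$, even with a larger constant. Moreover, $\gamma_2=1/2$, and $\gamma_\ell\sim\log\log\ell/\log\ell$ as $\ell\to\infty$.*

The proofs are in Sections 7.5 and 7.6.

### 4.4 Random data

**Theorem 4.6 (Collapse onto the data).** *Fix the cells of $N$ records and vectors $\mu_1,\dots,\mu_N\in[0,1]^n$. Draw all feature bits independently, so that the features of record $j$ have mean $\mu_j$. Let $D\ge1$ be the Euclidean distance from $(\frac12,\dots,\frac12)$ to the affine hull of the $\mu_j$. With $\theta=\theta^w$,*
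$$\mathbb E\,p^\star(\Omega\setminus\mathcal S)\ \le\ \mathbb E\,\mathrm{KL}(w\|p^\star)\ \le\ \frac{\log^2D+\kappa}{D^2}.$$
*With the fair table, $\mathbb E(1-\mathrm{SR}(p^\star))^2$ is at most $8/\rho$ times the right-hand side.*

The bound holds for every sample size. Suppose that the records come from a fixed number $m$ of classes whose means are drawn independently and uniformly from $[0,1]^n$. The Gram matrix of the centered means, divided by $n$, tends to $I/12$, so $D^2\sim n/(12m)$. On such data the method is nearly fair because it nearly returns the reweighted dataset. The proof is in Section 7.7.

## 5 Worked examples

**Sixteen records break the 80% rule.** Take $n=2$ and $C=1/2$. Each cell with $y=z$ holds four records with $x=(1,1)$. Each other cell holds every $x$ once. The data are perfectly fair, and $\theta^w=\theta^b$ asks for $\mathbb E\xi_i=1/2$.

Tilt $q$ by $(1+s\xi_1)(1+s\xi_2)$. The cell masses become proportional to $1+(1+s)^2$ when $y=z$ and to $2$ otherwise, and
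$$\mathbb E\xi_i=\frac{(1+s)^2+3s}{(1+s)^2+3}.$$
All constraints hold at $s=3\sqrt2-4$. Hence $\mathrm{SR}(p^\star)=1/(14-9\sqrt2)\approx0.786$.

**More features give rate $2/5$.** Take $C=\rho=1/2$, $\pi=1/7$ and $\bar\nu=\bar u$. Let $r_t=(1+c)/4$ when $y=z$ and $r_t=(1-c)/4$ otherwise. At $c=1/2$,
$$F=\tfrac17\log6-\tfrac12\log\tfrac43-\tfrac67\big(\tfrac34\log3-\log2\big)=0,$$
and $F>0$ for $0\le c<1/2$. The limiting table has entries $10/28$ and $4/28$, so $\tau^*(1/2,1/2)\le2/5$.

**Unequal group sizes become unequal outcomes.** Let $Y$ and $Z$ be independent with means $1/2$ and $4/5$, and let the only feature be $X=YZ$. Exactly one distribution on $\mathcal S$ has mean $\theta^b$, and its statistical rate is $1/4$. Its divergence from $q$ stays bounded as $C\to0$, hence so does $\mathrm{KL}(p^\star\|q)$. This forces $p^\star(\mathcal S)\to1$, and therefore $\mathrm{SR}(p^\star)\to1/4$.

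## 6 Conclusion, limitations, and future work

We have determined which label–group distributions maximum entropy preprocessing can produce. A user who needs a guarantee in advance should choose $\theta^w$ and take $C$ small compared with the base rate. Under $\theta^w$, the full support of the output does not by itself give privacy or realistic new records.

Our fairness results concern the generated distribution, and say nothing directly about classifiers trained on it. We ran no experiments, and the worst-case instances need not resemble real data. The novelty bounds are proved only when $\theta$ is the mean of $w$. The exact range for a fixed number of features, and for constraints on higher-order marginals, remains open.

## 7 Proofs

### 7.1 Proof of Lemmas 3.1 and 3.3

We work on $\Omega$ for the first lemma and on $\mathcal T$ for the second. In both cases $r$ has the same support as $w$, the distribution $\nu$ is a positive product, and $(1-\pi)r+\pi\nu$ has the same mean as $w$. On the support of $w$, put
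$$g=\log\frac{\kappa(1-\pi)}\pi+\log\frac rw-\log\frac\nu u .$$
The signed measure $w-(1-\pi)r$ gives every affine function the same integral as $\pi\nu$ does, and $\log(\nu/u)$ is affine. Integrating the three terms of $g$ therefore gives
$$\sum\big(w-(1-\pi)r\big)\,g=F(\pi,r,\nu).$$
On $\mathcal T$ the left side is $G(R,M)$. On $\Omega$, equation (1) says that $g\equiv0$. Inequality (2) follows by dropping the last two terms of $F$. ∎

### 7.2 Proof of Theorem 4.1

**Necessity.** Let $\beta$ be the feature part of $\lambda$. Define
$$\psi_t(\beta)=\log\mathbb E_v[e^{\langle\beta,X\rangle}\mid t],\qquad \psi_u(\beta)=\log\mathbb E_ue^{\langle\beta,X\rangle}.$$
Summing (1) over a cell gives $g_t=\psi_t(\beta)-\psi_u(\beta)$. Since $\sum_t(a_t-R_t)=\pi$,
$$G=\sum_ta_t\psi_t(\beta)-\sum_tR_t\psi_t(\beta)-\pi\psi_u(\beta).$$
Each of these functions $\psi$ is convex and vanishes at $0$, so
$$\langle\beta,\nabla\psi(0)\rangle\le\psi(\beta)\le\langle\beta,\nabla\psi(\beta)\rangle.$$
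Hence
$$G\ge\Big\langle\beta,\ \sum_ta_t\nabla\psi_t(0)\Big\rangle-\Big\langle\beta,\ \sum_tR_t\nabla\psi_t(\beta)+\pi\nabla\psi_u(\beta)\Big\rangle .$$
The vector paired with $\beta$ in the first term is the feature part of $\theta$. In the second term it is $\mathbb E_{p^\star}X$. These are equal, so $G\ge0$. If $\beta\neq0$, strict convexity of $\psi_u$ gives $G>0$. If $\beta=0$, then $g\equiv0$.

**Sufficiency.** Suppose that $G>0$. Put $K=\|g\|_\infty$ and let $n\ge4K^2/G$. Since $G\le2K$, we have $|g_t|/n\le1/2$. Set
$$B_1=\sum_tR_t(1-e^{-g_t/n}),\qquad B_2=\sum_ta_t(e^{g_t/n}-1).$$
Then $|B_1|,|B_2|\le e^{1/2}-1<1$. The inequality $e^x\ge1+x$ gives $B_2-B_1\ge G/n$. Define
$$s=\sqrt{\frac{B_2-B_1}{1-B_1}},\qquad m_t=\frac{e^{g_t/n}-1}{s}.$$
We have $G/(2n)\le s^2<1$. Since $|e^x-1|\le1.3|x|$ for $|x|\le1/2$, we also have $m_t^2\le3.38K^2/(nG)<1$.

In cell $t$, let $\xi_1,\dots,\xi_n$ be i.i.d. signs with mean $m_t$. This defines the dataset. Consider
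$$p(x,t)=q(x,t)\,\frac{M_t}{Cu_t}\,L(x),\qquad L(x)=\prod_{i=1}^n(1+s\xi_i).$$
Because $M$ is a multiple of a product distribution, the factor multiplying $q$ is the exponential of an affine function. The uniform part of $p$ gives cell $t$ the mass $M_t$. The data part gives it the mass
$$(1-C)w_t\,\frac{M_t}{Cu_t}\,(1+sm_t)^n=\frac{w_tM_t}{\kappa u_t}\,e^{g_t}=R_t .$$
Thus $p$ is a tilt of $q$, and its table has mean $\bar\theta$. For each feature,
$$\mathbb E_p\xi_i=\pi s+\sum_tR_t\frac{m_t+s}{1+sm_t}=s+(1-s^2)\sum_t\frac{R_tm_t}{1+sm_t}=s+\frac{(1-s^2)B_1}{s}=\frac{B_2}s=\sum_ta_tm_t .$$
So $p$ has mean $\theta$. By Fact 2.1, $p=p^\star$, and its profile is $(R,M)$. If $g\equiv0$, the same $p$ works with $s=m_t=0$.

Finally, this verification uses the law of $X$ in each cell only through the $2n+1$ expectations of $\xi_i$, $L$ and $\xi_iL$. By Carathéodory's theorem, some law on at most $2n+2$ points has the same expectations. ∎

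### 7.3 Proof of Theorem 4.2

All distributions in this proof are tables, and we drop the bars. By Theorem 4.1 and Lemma 3.3, every output satisfies $F\ge0$, and every candidate with $F>0$ is an output. Since $F$ is strictly increasing in $\kappa$, monotonicity follows.

The condition $F\ge0$ forces $\pi\le C\le\kappa$. Differentiation shows that, for $c>0$,
$$\max_\pi\ \pi\log\frac{c(1-\pi)}\pi=W(c/e)\le c/e,\quad\text{attained at }\frac\pi{1-\pi}=W(c/e).\tag{5}$$

Let $V=\rho(1-\rho)$ and $\phi=(y-\rho)(2z-1)$. Then $|\phi|\le1$, $\mathbb E_w\phi=0$ and $\mathbb E_w\phi^2=V$. Every table with mean $(\rho,1/2)$ has the form
$$p_{yz}=w_{yz}+\tfrac\Delta2(2y-1)(2z-1),\qquad\Delta=\mathbb E_p\phi .$$
With $x=|\Delta|/\rho$, its statistical rate satisfies
$$1-2x\le\mathrm{SR}(p)=\frac{1-x}{1+x}\le1-2x+2x^2.\tag{6}$$
Write $J=\mathrm{KL}(w\|r)+\mathrm{KL}(r\|w)=\sum_t(r_t-w_t)\log(r_t/w_t)$. The logarithmic mean lies between the minimum and the arithmetic mean, so
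$$\sum_t\frac{2(r_t-w_t)^2}{r_t+w_t}\le J\le\sum_t\frac{(r_t-w_t)^2}{\min(r_t,w_t)}.\tag{7}$$

**Lower bound in (3).** By $F\ge0$ and (5), $(1-\pi)J\le\kappa/e$. Let $b=\sum_t|r_t-w_t||\phi_t|$. Cauchy–Schwarz and (7) give
$$b^2\le J\sum_t\frac{r_t+w_t}2\phi_t^2\le J\Big(V+\frac b2\Big).$$
Hence $b\le\sqrt{JV}+J/2$, and
$$|\Delta|\le(1-\pi)b+\pi\le\sqrt{\kappa V/e}+\kappa/(2e)+\kappa\le\sqrt{\kappa V/e}+1.2\kappa .$$
Now apply (6).

**Upper bound in (3).** Let $\eta=\sqrt{\kappa/V}$ and let $c_0$ be a large absolute constant. If $\eta>1/c_0$, the square-root term in (3) is $O(\kappa/\rho)$, and $\tau^*\le1$ suffices. Otherwise take
$$\Delta=(1-c_0\eta)\sqrt{\kappa V/e},\qquad\frac\pi{1-\pi}=\frac\kappa e,\qquad\nu=u,\qquad r=p+\frac\kappa e(p-u).$$
Then $(1-\pi)r+\pi\nu=p$ and $|r_t-w_t|\le\Delta/2+\kappa$. Since $w_t\ge V/2$, we have $r_t/w_t=1+O(\eta)$, so $r$ is positive. Using (7) and $\sum_t1/w_t=4/V$,
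$$J\le(1+O(\eta))\frac{(\Delta+2\kappa)^2}V\le(1+O(\eta))\,\big(1-(c_0-4)\eta\big)\,\frac\kappa e .$$
These implied constants do not depend on $c_0$. As $\pi=(1-O(\eta))\kappa/e$, we get $F\ge\pi-J>0$ when $c_0$ is large. The profile is therefore attained. It has $x=\sqrt{\kappa V/e}/\rho-O(\kappa/\rho)$ and $x^2\le\kappa/\rho$, so (6) gives the bound.

**Upper bound in (4).** Let $\omega=W(\kappa/(2e))$. Consider an output and assume by symmetry that $p_{10}\le p_{11}$. Write $p_{10}=\rho\epsilon$, so that $\mathrm{SR}(p)\ge\epsilon$. Since $\pi\le1/2$, we have $r_{10}\le2\rho\epsilon$. Every term of $\mathrm{KL}(w\|r)=\sum_t(w_t\log(w_t/r_t)-w_t+r_t)$ is nonnegative, so
$$\mathrm{KL}(w\|r)\ge\frac\rho2\Big(\log\frac1{4\epsilon}-1\Big).$$
Let $j=\pi\nu(Y=1)\le\rho$. The entropy of a bit with mean $h$ is at most $h\log(e/h)$, and $\pi\le\kappa+\rho$. Also, $j\log(e(\kappa+\rho)/j)$ increases for $j\le\rho$. Therefore
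$$\pi\,\mathrm{KL}(\nu\|u)\ge\pi\log2-j\log\frac{e\pi}j\ge\pi\log2-\rho\log\frac{e(\kappa+\rho)}\rho .$$
Now $F\ge0$ and (5) with $c=\kappa/2$ give $\mathrm{KL}(w\|r)\le\omega+\rho\log(e(1+\kappa/\rho))$. Thus
$$\log(1/\epsilon)\le2\omega/\rho+2\log(1+\kappa/\rho)+3+\log4 .$$

**Lower bound in (4).** Let $c_0$ again be a large absolute constant. If $\omega/\rho<c_0$, then $\tau^*\le1$ suffices. Otherwise $\rho\le1/c_0$, since $\omega<1$. Set $\epsilon=\exp(c_0-2\omega/\rho)\le1/2$.

Let $p$ be the table with mean $(\rho,1/2)$ and $p_{10}=\rho\epsilon$. Let $\nu$ be the product table with mean $(\rho\epsilon,1/2)$. Take $\pi/(1-\pi)=\omega$ and $r=p+\omega(p-\nu)$. Then
$$\rho\epsilon\le r_{10}\le2\rho,\qquad\rho/2\le r_{11}\le2\rho,\qquad r_{0z}=1/2+O(\rho).$$
It follows that
$$\mathrm{KL}(w\|r)\le\tfrac\rho2\log\tfrac1\epsilon+O(\rho),\qquad \mathrm{KL}(r\|w)=O(\rho),\qquad \mathrm{KL}(\nu\|u)\le\log2,$$
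with constants independent of $c_0$. By (5),
$$F\ge\omega-\tfrac\rho2\log\tfrac1\epsilon-O(\rho)=\tfrac{c_0}2\rho-O(\rho)>0 .$$
The profile is attained, and its statistical rate is at most $2\epsilon$. ∎

### 7.4 Proof of Theorem 4.3

By symmetry, assume that $\sigma>1/2$. Let $\pi=\frac12\min_tp_t$. For $h\ge0$, set
$$M_{yz}=\frac\pi2\cdot\frac{e^{-hz}}{1+e^{-h}},\qquad R=\bar p-M .$$
This is a candidate profile with $p_t/2\le R_t\le p_t$. Hence $|g_{yz}-hz|\le c_1$, where $c_1$ depends only on $C,\bar w,\bar p$. Since $a=\bar v$,
$$\sum_{y,z}(a_{yz}-R_{yz})\,z\ge\sigma-\tfrac12,\qquad\text{and so}\qquad G\ge h\big(\sigma-\tfrac12\big)-2c_1 .$$
Choose $h=(2c_1+1)/(\sigma-1/2)$. Then $G\ge1$, and Theorem 4.1 applies for every $n\ge4(h+c_1)^2$. ∎

### 7.5 Proof of Theorem 4.4

For the upper bounds, let $\xi_i=2\alpha_i-1$ for all $d$ attributes. Write $L=\nu/u=\prod_i(1+m_i\xi_i)$. Pinsker's inequality in each coordinate gives $\mathrm{KL}(\nu\|u)\ge\|m\|_2^2/2$. As $A$ misses $\mathcal S$, inequality (2) gives
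$$p^\star(A)=\pi\nu(A)\le\kappa\,e^{-\|m\|_2^2/2}\,\nu(A).\tag{8}$$
By Cauchy–Schwarz, $\nu(A)^2\le\varepsilon\,\mathbb E_uL^2=\varepsilon\prod_i(1+m_i^2)\le\varepsilon e^{\|m\|_2^2}$. This proves that $p^\star(A)\le\kappa\sqrt\varepsilon$.

**The logarithmic factor.** If $\|m\|_2^2\le\frac16\log(1/\varepsilon)$, Hölder's inequality gives
$$\nu(A)\le\varepsilon^{2/3}\prod_i(1+3m_i^2)^{1/3}\le\varepsilon^{2/3}e^{\|m\|_2^2}.$$
Then (8) is at most $\kappa\varepsilon^{7/12}$, which suffices. For larger $\|m\|_2$, it is enough to show that
$$p^\star(A)=O\big(\kappa\sqrt\varepsilon\,(1+\|m\|_2^2)^{-1/4}\big).\tag{9}$$

Let $I=\{i:|m_i|\le1/2\}$, $s^2=\sum_{i\in I}m_i^2$ and $j=d-|I|$. Under the product distribution $\tilde\nu=L^2u/\mathbb E_uL^2$, the sign $\xi_i$ has mean $2m_i/(1+m_i^2)$. So for $i\in I$, the variable $\log(1+m_i\xi_i)$ is bounded by $\log 2$ and has variance at least $0.36\,m_i^2$.

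By the Berry–Esseen theorem [8], the distribution function of the sum of these variables is within $O(1/s)$ of that of a Gaussian with variance at least $0.36s^2$. Conditioning on the other coordinates, we see that $\log L$ lies in any given unit interval with $\tilde\nu$-probability at most $Q=O((1+s^2)^{-1/2})$. Summing over unit intervals gives, for every $h>0$,
$$\nu(L>h)=\mathbb E_uL^2\cdot\mathbb E_{\tilde\nu}\big[L^{-1}\mathbf 1_{L>h}\big]\le\frac{2Q\,\mathbb E_uL^2}h .$$
Also $\nu(A)\le h\varepsilon+\nu(L>h)$. Optimizing over $h$ gives $\nu(A)^2\le8Q\varepsilon\,\mathbb E_uL^2$.

Finally, $e^{-\|m\|_2^2}\mathbb E_uL^2\le e^{-cj}$ with $c=\frac14-\log\frac54>0$, and $1+\|m\|_2^2\le(1+s^2)(1+j)$. Substituting into (8) proves (9).

**Tightness.** Let $\Phi^c$ be the upper tail of the standard Gaussian. Choose $b$ with $\Phi^c(2b)=\varepsilon/2$, so that $b>1/3$. Let the cell be uniform and independent of the features. Let the features be a uniformly random cyclic shift of a fixed string whose $n$ signs have average $m$, where $m\sqrt n\to b$. Take $w=v$.

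The product distribution $\nu=u\prod_{i\le n}(1+m\xi_i)$ has the same mean as $w$. Its density with respect to $u$ equals the constant $e^{\mathrm{KL}(\nu\|u)}$ on $\mathcal S$. Tilting $q$ by this density therefore gives a mixture of $w$ and $\nu$, which must be $p^\star$. In particular, (2) is an equality.

Let $A=\{\sum_{i\le n}\xi_i\ge2b\sqrt n\}$, which misses $\mathcal S$ for large $n$. As $n\to\infty$, we have $\mathrm{KL}(\nu\|u)\to b^2/2$. The central limit theorem gives $u(A)\to\varepsilon/2$ and $\nu(A)\to\Phi^c(b)$. For $b>1/3$ we have $\Phi^c(b)\asymp e^{-b^2/2}/b$. Since $\kappa\le1$,
$$\lim_{n\to\infty}p^\star(A)\asymp\kappa e^{-b^2}/b\asymp C\sqrt{\varepsilon/b},\qquad b\asymp\sqrt{\log(1/\varepsilon)} .$$
∎

### 7.6 Proof of Theorem 4.5

Lemma 3.1 and its proof hold on $[\ell]^d$, with "affine" referring to the one-hot encoding. For nonempty $A$, let $\mu=\nu(\cdot\mid A)$. Apply the definition of $\gamma_\ell$ to $\nu_i$ and to the conditional law of coordinate $i$ under $\mu$ given the earlier coordinates. Averaging and summing over $i$, the chain rule gives
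$$\log\frac1{\nu(A)}+\mathrm{KL}(\nu\|u)=\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|u)\ge\gamma_\ell\,\mathrm{KL}(\mu\|u)\ge\gamma_\ell\log\frac1{u(A)} .$$
Together with (2), this proves the upper bound.

**Tightness.** Now let $\mu$ and $\nu$ be distributions on $[\ell]$. Taking $\nu=(\mu+u)/2$ and $\mu\to u$ shows that $\gamma_\ell\le1/2$. We can therefore choose distinct positive rational $\mu,\nu$ that nearly attain the infimum.

Let $d$ be a multiple of their denominators. Let $w$ be uniform on the cyclic shifts of a string with letter frequencies $\nu$, and let $A$ consist of all strings with letter frequencies $\mu$. As in Section 7.5, the noise component is $\nu^{\otimes d}$ and (2) is an equality. The standard estimate for the probability of a type class [5, Chapter 11] gives
$$p^\star(A)=e^{-d(\mathrm{KL}(\nu\|u)+\mathrm{KL}(\mu\|\nu))+o(d)},\qquad u(A)=e^{-d\,\mathrm{KL}(\mu\|u)+o(d)} .$$
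So no exponent above $\gamma_\ell$ is valid. By Theorem 4.4, it follows that $\gamma_2=1/2$.

**Large alphabets.** For $\ell\ge3$, take $\mu$ to be a point mass and $\nu=u+(\mu-u)/\log\ell$. Then $\mathrm{KL}(\mu\|\nu)\le\log\log\ell$, and convexity gives $\mathrm{KL}(\nu\|u)\le1$. Hence $\gamma_\ell\le(\log\log\ell+1)/\log\ell$.

For the lower bound, let $h=W(\log\ell)/\log\ell$, so that $h\ell^h=1$. For $0<x\le\ell$,
$$x^{1+h}-1-(1+h)(x-1)\le(1+h)(x\log x-x+1).$$
Indeed, both sides and their derivatives vanish at $x=1$, and their second derivatives are ordered because $hx^h\le1$. For $L=\nu/u$, this gives $\log\mathbb E_uL^{1+h}\le(1+h)\mathrm{KL}(\nu\|u)$. By Fact 2.1(3),
$$(1+h)\big(\mathrm{KL}(\mu\|u)-\mathrm{KL}(\mu\|\nu)\big)=\mathbb E_\mu\log L^{1+h}\le\mathrm{KL}(\mu\|u)+(1+h)\,\mathrm{KL}(\nu\|u).$$
Thus $\gamma_\ell\ge h/(1+h)\sim\log\log\ell/\log\ell$. ∎

### 7.7 Proof of Theorem 4.6

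Let $f$ be affine with $\mathbb E_wf=0$, so that also $\mathbb E_{p^\star}f=0$. Since $q\ge(1-C)w$, we have $\mathrm{KL}(w\|q)\le-\log(1-C)$. Parts 2 and 3 of Fact 2.1 then give
$$\mathrm{KL}(w\|p^\star)\le\log\big(\mathbb E_we^f+\kappa\,\mathbb E_ue^f\big).\tag{10}$$
This remains valid when some feature is constant on the sample.

Let $X_j$ be the features of record $j$ and $c_j$ its weight under $w$. The weights depend only on the cells. Let $X_0$ be an independent uniform feature vector, with mean $\mu_0=(\frac12,\dots,\frac12)$. Let $\zeta$ be the unit vector from $\mu_0$ towards the nearest point of the affine hull, so that $\langle\zeta,\mu_j-\mu_0\rangle=D$ for $j\ge1$.

The variables $U_j=\langle\zeta,X_j-\mu_j\rangle$ are independent, and Hoeffding's lemma [9] gives $\mathbb Ee^{sU_j}\le e^{s^2/8}$ for all real $s$. Take $f(x)=h\langle\zeta,\,x-\sum_ic_iX_i\rangle$. Then
$$f(X_j)=h\Big(U_j-\sum_{i\ge1}c_iU_i\Big)-hD\,\mathbf 1_{j=0}.$$
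Inside the parentheses, the squared coefficients of the $U_i$ sum to at most $2$. Taking expectations in (10) and applying Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(w\|p^\star)\le h^2/4+\log(1+\kappa e^{-hD}).$$
The choice $h=2(\log D)/D$ gives the stated bound.

The other two claims follow from data processing. First,
$$\mathrm{KL}(w\|p^\star)\ge-\log p^\star(\mathcal S)\ge p^\star(\Omega\setminus\mathcal S).$$
Second, pass to tables and let $x$ be as in (6). The two cells with $y=0$ together contribute a nonnegative amount, so
$$\mathrm{KL}(w\|p^\star)\ge-\frac\rho2\log(1-x^2)\ge\frac{\rho x^2}2\ge\frac\rho8\big(1-\mathrm{SR}(p^\star)\big)^2 .$$
∎
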